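# A Chernoff–Savage theorem for principal components in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations of $k$ variables, with $k/n\to c\in(0,\infty)$, from a factor model with delocalized loadings and independent noise. Each variable has its own unknown continuous noise distribution and is replaced by its normal scores. For Gaussian factors, we show that Gaussian noise is then asymptotically least favorable, uniformly and without smoothness or tail conditions. The leading principal components explain at least as much variance as under Gaussian noise. With one factor, an exactly distribution-free test has at least the power of the best Gaussian test, which determines the asymptotic maximin power. For noise densities in a compact family with finite Fisher information, and sub-Gaussian factors, we obtain the exact limits of the leading eigenvalues and, with one factor, of the leading eigenvectors. Finally, for one Gaussian factor and smooth noise log-densities, we find the semiparametric power envelope, and we show that rank tests with estimated scores come arbitrarily close to it.

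## 1. Introduction

The results and the ideas behind them are described informally in this section. A reader who only needs the procedures can continue with Sections 2, 5 and 6.

### 1.1. Rank-based inference for principal components

Chernoff and Savage (1958) proved that normal-score rank tests for location are never less efficient, in the Pitman sense, than Student's test. Hallin, Paindaveine and Verdebout (2010) brought this phenomenon to principal component analysis (PCA). For elliptical populations of fixed dimension, they constructed signed-rank tests that need no moment assumptions and are Le Cam optimal at a chosen density. By an inequality of Paindaveine (2006), their normal-score, or *van der Waerden*, tests dominate the pseudo-Gaussian ones.

PCA is now commonly used with $k$ comparable to $n$, and we ask whether these conclusions have a counterpart in that regime. We work with the model
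$$X_{ij}=b_j'f_i+\varepsilon_{ij},\qquad i\le n,\quad j\le k, \tag{1.1}$$
whose noise variables are independent and have an unknown distribution $G_j$ in column $j$. The natural invariants here are the ranks within each column. They take the place of the ranks of elliptical distances.

The Gaussian benchmark is well known. Take one standardized factor, and let $\theta$ be the limiting sum of its squared correlations with the variables. The largest sample eigenvalue of the standardized data tends to
$$\lambda(\theta):=\begin{cases}(1+\theta)(1+c/\theta),&\theta>\sqrt c,\\ (1+\sqrt c)^2,&\theta\le\sqrt c;\end{cases}$$
see Baik, Ben Arous and Péché (2005) and Paul (2007). Below the threshold $\sqrt c$, Onatski, Moreira and Hallin (2013) found the power envelope for detecting the factor when the noise variance is unspecified. It equals $\Phi(\delta_\infty(\theta)-z_\alpha)$, where
$$\delta_P(\theta)^2:=\sum_{p=2}^P\frac{\theta^{2p}}{2p\,c^p},\qquad 2\le P\le\infty .$$

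We prove the following for delocalized loadings.

(a) With one Gaussian factor, an exactly distribution-free van der Waerden test, tuned to $\theta$, has asymptotic power at least $\Phi(\delta_\infty(\theta)-z_\alpha)$, uniformly over all continuous $G_1,\dots,G_k$. No valid test has a better guarantee (Theorem 5.1).

(b) With Gaussian factors and arbitrary continuous noise, each sum of leading eigenvalues of the normal-score correlation matrix is asymptotically at least its Gaussian value. Under regular noise, and for any sub-Gaussian factors, the normal scores behave in operator norm like Gaussian data in which the standardized loading of every non-Gaussian variable has been increased (Theorem 6.1).

(c) With one Gaussian factor and smooth noise log-densities, the power envelope has the same form, with $\theta=\sum_jI_jb_j^2$ and $I_j$ the Fisher information of $G_j$. Exact rank tests approach it without knowledge of the $k$ densities (Theorems 4.1 and 5.2).

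In (a) and in the first half of (b), the noise laws may be singular and may change arbitrarily with $n$ and $j$.

Several earlier works are close to ours. Lesieur, Krzakala and Zdeborová (2015) and Perry et al. (2018) showed that applying the noise score function to each entry lowers the spectral threshold. Jung, Chung and Lee (2021, 2023) treated rectangular models and tests below the threshold, and Feldman (2023) studied general entrywise transformations. A recent preprint (arXiv:2612.27413) attains likelihood ratio power using the first two scores of the noise density. Montanari, Ruan and Yan (2018) estimate a common unknown noise density for matrix denoising. On the rank side, Bao et al. (2015) obtained null limit laws for spectral statistics of Spearman's matrix, Leung and Drton (2018) studied sums of squared rank correlations, and Cape, Yu and Liao (2024) used ranks in spectral clustering.

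For a single smooth noise density, the second half of (b) is what these transformation results and the classical inequality would suggest. To our knowledge, its proof for ranks, the uniform statements in (a) and (b), and the efficiency result (c) with $k$ unknown densities are new.

### 1.2. Asymptotic representation without contiguity

In fixed dimension, a rank statistic is represented under the null, and contiguity carries the representation over to alternatives. The general theory is in Hallin and Werker (2003). Here the alternatives need not be contiguous to the null, and there may be no densities to expand.

We therefore compare the ranks of the data directly with those of the unobserved noise, conditionally on the factors. The Efron–Stein inequality controls this comparison whenever the noise puts little mass on intervals as short as the loading. If it puts more mass there, the normal scores of that variable are unusually well correlated with the factor. Either such variables are few, or the factor is easy to detect. This dichotomy is the source of the uniformity.

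Our test statistics are rank versions of the signed cycles of Banerjee and Ma (2018). The envelope is obtained, as in their paper, by the second moment method of Janson (1995), with a truncation in the spirit of Perry et al. (2018). Estimating scores from a small pilot sample is an idea of Hájek (1962).

### 1.3. Outline of the paper

Section 2 lists the assumptions. Section 3 gives the representation results and Section 4 the power envelope. Sections 5 and 6 treat rank tests and normal-score PCA, and Section 7 discusses relative efficiencies. All proofs are in the Appendix.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf C:=\mathbf I_n-\mathbf 1\mathbf 1'/n$. The standard normal density, distribution function and upper $\alpha$-quantile are $\phi$, $\Phi$ and $z_\alpha$.

The relation $x\lesssim y$ means $x\le C(\log n)^Cy$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. In both conventions the constants do not depend on the noise laws, the loadings or the scores.

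## 2. Main assumptions

### 2.1. Factor models

Throughout, (1.1) holds and $k/n\to c\in(0,\infty)$. The $f_i\in\mathbb R^r$ are i.i.d. from a fixed sub-Gaussian law with mean zero and identity covariance. They form the rows of $F$. The $\varepsilon_{ij}$ are mutually independent and independent of $F$, and $\varepsilon_{ij}$ has a continuous distribution function $G_j$. Both $b_j$ and $G_j$ may depend on $n$. The null hypothesis $\mathcal H_0$ is that all $b_j$ vanish, the $G_j$ being unspecified.

Let $\rho_j:=b_j/\operatorname{sd}(X_{1j})$, with $\rho_j:=0$ when the variance is infinite, and let $\Theta_n:=\sum_j\rho_j\rho_j'$. Our first assumption adds no condition on the form of the noise.

**Assumption (A).** The factors are Gaussian, and $\max_j\|\rho_j\|^2\le n^{-\gamma}$ for a fixed $\gamma\in(0,1)$.

For a density $g$ with finite Fisher information and distribution function $G$, put $\psi_g:=-(g'/g)\circ G^{-1}$ and $I(g):=\int_0^1\psi_g^2$. Our second assumption allows non-Gaussian factors.

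**Assumption (R).** Each $G_j$ has a density $g_j$ that belongs, up to location and scale, to a fixed family $\mathcal G$ for which $\{\sqrt g:g\in\mathcal G\}$ is compact in the Sobolev space $H^1(\mathbb R)$. With $I_j:=I(g_j)$, we have $\sum_jI_j\|b_j\|^2=O(1)$ and $\max_jI_j\|b_j\|^2\le n^{-\gamma}$ for a fixed $\gamma\in(0,1)$.

Any finite set of densities with finite Fisher information is such a family.

### 2.2. Score functions

Variable $j$ is given a score function $K_j$, which may depend on $n$.

**Assumption (S).** Each $K=K_j$ is $C^2$ on $(0,1)$, satisfies $\int K=0$ and $\int K^2=1$, and obeys
$$|K'(u)|\le\frac{\log n}{u(1-u)},\qquad |K''(u)|\le\frac{\log n}{u^2(1-u)^2}.$$

For large $n$ this covers the van der Waerden score $\Phi^{-1}$. It also covers every unit-norm combination of the functions $e_h(u):=\sqrt2\cos(\pi hu)$, $1\le h\le(\log n)^{1/3}$. We write $\mathcal J(K,g):=\int_0^1K\psi_g$.

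Let $a_j(1),\dots,a_j(n)$ be the numbers $K_j(t/(n+1))$, centered and scaled to have sum $0$ and sum of squares $n$. If $R_{ij}$ is the rank of $X_{ij}$ in its column, the *score matrix* is
$$Z:=(a_j(R_{ij}))_{i\le n,\,j\le k}.$$
It is distribution-free under $\mathcal H_0$.

## 3. Asymptotic representation of rank-based statistics

Let $H_j$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $Z_{ij}Z_{lj}+1/(n-1)$. For fixed $p\ge2$, define
$$T_p:=n^{-p}\sum_{j_1,\dots,j_p\ \mathrm{distinct}}\operatorname{tr}(H_{j_1}\cdots H_{j_p}).$$

Put $Y_{ij}:=K_j(G_j(\varepsilon_{ij}))$. The matrix $Y$ has independent standardized entries and is independent of $F$. For van der Waerden scores it is exactly standard Gaussian. Define $T_p^Y$ like $T_p$, from the matrices $H_j^Y$ with zero diagonal and off-diagonal entries $Y_{ij}Y_{lj}$.

The signal is described by
$$M:=\mathrm E[Z\mid F],\qquad \Gamma:=M'M/n,\qquad s:=\operatorname{tr}\Gamma,$$
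$$\mu_p:=\sum_{j_1,\dots,j_p\ \mathrm{distinct}}\Gamma_{j_1j_2}\Gamma_{j_2j_3}\cdots\Gamma_{j_pj_1}.$$

Fix $\gamma_0\in(0,1)$ and let $\eta:=n^{-\gamma_0/6}$. Call variable $j$ *weak* if
$$Q_j:=\sup_x\{G_j(x+\|b_j\|)-G_j(x)\}\le n^{-\gamma_0}.$$
Set $\omega_j:=\eta$ for weak variables and $\omega_j:=1$ for the others, and let $\bar\omega$ be the average of the $\omega_j$. The event $\Omega_n:=\{\max_i\|f_i\|\le\log n\}$ holds w.o.p.

**Proposition 3.1.** *Let Assumption (S) hold and fix $P\ge2$.*

*(i) The variables $T_2^Y,\dots,T_P^Y$ converge jointly in law to independent $\mathcal N(0,2pc^p)$ variables.*

*(ii) On $\Omega_n$, $\ \mathrm E[(T_p-T_p^Y-\mu_p)^2\mid F]\lesssim\bar\omega(1+s)^{2p-1}$ for $2\le p\le P$.*

*(iii) If all variables are weak, then $\|Z-\mathbf CY-M\|=o_{\rm P}(\sqrt n)$.*

Under $\mathcal H_0$, all variables are weak and $M=0$, so (i) also gives the null limit of the $T_p$. Under regular noise, $M$ is asymptotically linear in the factors.

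**Proposition 3.2.** *Let Assumptions (R) and (S) hold, and let $B_K$ be the $k\times r$ matrix with rows $\mathcal J(K_j,g_j)b_j'$. Then*
$$\|Z-\mathbf C(Y+FB_K')\|=o_{\rm P}(\sqrt n),\qquad T_p=T_p^Y+\operatorname{tr}[(B_K'B_K)^p]+o_{\rm P}(1).$$

## 4. The semiparametric power envelope

The next bound applies to every valid test, including tests designed with knowledge of the noise densities under the alternative.

**Theorem 4.1.** *Let $r=1$, let the factor be Gaussian, and let the $g_j$ be as in Assumption (R). Suppose that the members of $\mathcal G$ are positive and that their logarithms have uniformly bounded derivatives of orders $2$, $3$ and $4$. Let $0<\theta<\sqrt c$.*

*For any sequence of tests of level $\alpha$ under $\mathcal H_0$, the power averaged over the $2^k$ loading vectors $b_j=\pm(\theta/(kI_j))^{1/2}$ has upper limit at most $\Phi(\delta_\infty(\theta)-z_\alpha)$.*

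## 5. Rank-based tests for a principal component

In this section $r=1$. Given $\theta_0>0$ and a finite $P\ge2$, let $\varphi_{\theta_0,P}$ be the test that rejects for large values of
$$S:=\sum_{p=2}^P\frac{\theta_0^p}{2p\,(k/n)^p}\,T_p .$$
Its critical value is taken from the law of $S$ under independent uniform permutations, with randomization if necessary. The test thus has size exactly $\alpha$ throughout $\mathcal H_0$. By Proposition 3.1, the critical value tends to $z_\alpha\delta_P(\theta_0)$.

### 5.1. Van der Waerden tests

Let $d_j:=\mathrm E[f_1Z_{1j}]$ be the loading of the $j$th column of scores. The following inequality does not require $b_j$ to be small. Its proof is a variant of the argument of Gastwirth and Wolff (1968).

**Lemma 5.1.** *For Gaussian factors (any $r$) and van der Waerden scores, there are universal constants $\kappa_n$ with $\liminf\kappa_n\ge1$ such that, for every $b_j$ and every continuous $G_j$,*
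$$d_j=J_jb_j\quad\text{for some}\quad J_j\ge\kappa_n/\operatorname{sd}(X_{1j}).$$
*Moreover, $Q_j^2\le5\|d_j\|$ once $n$ exceeds a universal constant.*

Fix $\gamma\in(0,1)$. Let $\mathcal A_n(\theta)$ be the class of all one-factor models that satisfy Assumption (A) and $\sum_j\rho_j^2\ge\theta$.

**Theorem 5.1.** *Use van der Waerden scores, and let $\theta,\theta_0>0$.*

*(i) For every fixed $P\ge2$,*
$$\liminf_{n\to\infty}\ \inf_{\mathcal A_n(\theta)}\mathrm E\,\varphi_{\theta_0,P}\ \ge\ \Phi\!\left(\frac{\delta_P(\sqrt{\theta\theta_0})^2}{\delta_P(\theta_0)}-z_\alpha\right).$$
*The right-hand side is the limiting power when Assumption (A) holds, the noise is Gaussian and $\sum_j\rho_j^2\to\theta$.*

*(ii) With the supremum taken over all tests of level $\alpha$ under $\mathcal H_0$,*
$$\lim_{n\to\infty}\ \sup_\varphi\ \inf_{\mathcal A_n(\theta)}\mathrm E\,\varphi=
\begin{cases}\Phi\!\left(\sqrt{-\tfrac12\log\left(1-\tfrac{\theta^2}{c}\right)-\tfrac{\theta^2}{2c}}-z_\alpha\right),&\theta<\sqrt c,\\[4pt] 1,&\theta\ge\sqrt c.\end{cases}$$
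*This value is attained by $\varphi_{\theta,P_n}$ if $P_n\to\infty$ sufficiently slowly.*

### 5.2. Adaptive tests

Set aside the first $n_0:=\lfloor\sqrt n\rfloor$ observations, and let $n_1:=\lfloor n_0^{1/4}\rfloor$. For a given variable, let $x_l$ be the order statistic of order $\lfloor ln_0/n_1\rfloor$ in this pilot sample. Define
$$\hat q(u):=\frac1{n_1(x_{l+1}-x_l)}\quad\text{for }\ \frac l{n_1}\le u<\frac{l+1}{n_1},\quad 1\le l\le n_1-2,$$
and $\hat q:=0$ elsewhere. The score of that variable is
$$\sum_{1\le h\le(\log n)^{1/3}}\Big(\int_0^1e_h'\,\hat q\Big)e_h ,$$
normalized in $L^2$, or $e_1$ if this sum vanishes. Let $\hat\varphi_{\theta_0,P}$ be the test $\varphi_{\theta_0,P}$ computed with these scores from the remaining observations.

**Theorem 5.2.** *The test $\hat\varphi_{\theta,P}$ has size exactly $\alpha$ throughout $\mathcal H_0$. If Assumption (R) holds and $\sum_jI_jb_j^2\to\theta>0$, its power tends to $\Phi(\delta_P(\theta)-z_\alpha)$.*

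As $P$ increases, this limit approaches the envelope geometrically fast when $\theta<\sqrt c$, and it approaches one when $\theta\ge\sqrt c$. Under the conditions of Theorem 4.1, the sharp detection threshold is therefore $\sum_jI_jb_j^2=\sqrt c$, and reaching it requires no knowledge of the noise densities.

## 6. Normal-score principal components

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $Z'Z/n$ for van der Waerden scores.

**Theorem 6.1.** *(i) Let Assumption (A) hold, and let $\Theta_n$ converge to a matrix with eigenvalues $\theta_1\ge\dots\ge\theta_r$. Then, for every $q\le r$,*
$$\sum_{l\le q}\hat\lambda_l\ \ge\ \sum_{l\le q}\lambda(\theta_l)-o_{\rm P}(1).$$
*In particular, the exact distribution-free test based on $\hat\lambda_1$ is consistent if $\theta_1>\sqrt c$.*

*(ii) Let Assumption (R) hold, and let $\sum_j\mathcal J(\Phi^{-1},g_j)^2b_jb_j'$ converge to a matrix with eigenvalues $\vartheta_1\ge\dots\ge\vartheta_r$. Then $\hat\lambda_l\to\lambda(\vartheta_l)$ in probability for $l\le r$.*

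*If in addition $r=1$ and $\vartheta:=\vartheta_1>\sqrt c$, the leading left and right singular vectors $\hat u,\hat v$ of $Z$ satisfy, in probability,*
$$\cos^2(\hat u,F)\to\frac{1-c/\vartheta^2}{1+1/\vartheta},\qquad \cos^2(\hat v,B_K)\to\frac{1-c/\vartheta^2}{1+c/\vartheta}.$$

## 7. Asymptotic relative efficiencies

For a density $g$ with variance $\sigma^2<\infty$ and finite Fisher information, the classical Chernoff–Savage inequality states that
$$e(g):=\sigma^2\mathcal J(\Phi^{-1},g)^2\ge1,$$
with equality only for Gaussian $g$. Hence the limit matrix in Theorem 6.1(ii) dominates any limit of $\Theta_n$ in the Loewner order.

Suppose that $r=1$ and that all variables have the same noise shape $g$. Then $\vartheta=e(g)\theta$, and $B_K$ is proportional to the vector of loadings divided by the noise standard deviations. Normal scores move the spectral threshold from $\sqrt c$ to $\sqrt c/e(g)$. For non-Gaussian $g$, both squared cosines strictly exceed their Gaussian values above the new threshold. Ordinary PCA retains the Gaussian limits for i.i.d. noise with enough moments; see Feldman (2023) and the references there.

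The limiting power of the optimally tuned test depends on $\vartheta^2n/k$. In terms of sample size, its efficiency relative to the Gaussian benchmark is thus $e(g)^2$. This equals $(\pi/3)^2\approx1.10$ for logistic noise and $(4/\pi)^2\approx1.62$ for double-exponential noise.

Three restrictions should be kept in mind. The results for arbitrary noise use Gaussian factors, through Lemma 5.1. The eigenvector limits need Assumption (R). All results assume noise that is independent across variables, so they do not contain the elliptical results of Hallin, Paindaveine and Verdebout (2010).

## Appendix

Rank-based quantities are bounded by powers of $n$, and $\mathrm E|Y_{ij}|^h\lesssim1$ for each fixed $h$. Exceptions to statements that hold w.o.p. can therefore be ignored in the expectations below. Every limit is proved along arbitrary sequences of models and scores, which gives uniformity.

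We use the Efron–Stein inequality in the form of Steele (1986). If $W$ is a function of independent variables and $W^{(i)}$ is obtained by resampling the $i$th one, then $\operatorname{Var}W\le\frac12\sum_i\mathrm E(W-W^{(i)})^2$.

### A.1. Estimates for one variable

We drop the index $j$, so that $Z$ and $Y$ are now vectors. Let $N$ be the score vector computed from the ranks of the noise, and put
$$\Delta:=Z-N,\qquad m:=\mathrm E[Z\mid F],\qquad m^\circ(f):=\mathrm E[Z_1\mid f_1=f],\qquad \nu:=1+\|m\|^2 .$$
The vector $N$ is centered and independent of $F$. Its coordinates have variance $1$ and covariances $-1/(n-1)$.

**Lemma A.1.** *Let Assumption (S) hold. Conditionally on $F$, on $\Omega_n$:*

*(i) $m_l^2\le\mathrm E\Delta_l^2\lesssim\omega$ for every $l$, $\ \|\operatorname{Cov}\Delta\|\lesssim\omega$, and w.o.p. $\|\Delta\|^2\lesssim n\omega$ and $\|N-Y\|^2\lesssim n\eta$;*

*(ii) $\|\mathrm EH-mm'\|_F^2\lesssim\omega\nu$;*

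*(iii) $\operatorname{Var}\operatorname{tr}(BH)\lesssim\nu\|B\|_F^2$ for every matrix $B$, and $\|\mathrm EH^2\|\lesssim n\nu$.*

*Unconditionally, with $d=\mathrm E[f_1Z_1]$:*

*(iv) $\mathrm E\sum_l(m_l-m^\circ(f_l))^2\lesssim\omega$ and $\mathrm E\|F'm/n-d\|^2\lesssim\omega/n$.*

**Proof.** Write $\bar t:=\min(t,n-t)$. Comparing sums with integrals shows that the centering and scaling constants of the scores differ from $0$ and $1$ by $\lesssim1/n$. Assumption (S) then gives
$$|a(t)|\lesssim1,\qquad |a(t+1)-a(t)|\lesssim\bar t^{-1},\qquad |a(t+2)-2a(t+1)+a(t)|\lesssim\bar t^{-2}.$$

For (i)–(iii) we resample $\varepsilon_i$. For (iv) we resample the pair $(f_i,\varepsilon_i)$. Steps 1 and 2 apply to both schemes. A star marks a resampled quantity. For a vector $W$, let $v_i(W)$ be $W-W^{(i)}$ with its $i$th coordinate set to zero.

*Step 1.* We claim that, w.o.p.,
$$\sum_i\|v_i(W)\|^2\lesssim1\qquad\text{for }W=Z,\ N,\ \Delta. \tag{A.1}$$
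It suffices to treat $Z$. Resampling moves the rank of observation $i$ from $R_i$ to $R_i^*$ and shifts each intermediate rank by one. Thus
$$\sum_i\|v_i(Z)\|^2=\sum_t(a(t+1)-a(t))^2c_t,\qquad c_t:=\#\{i:R_i\wedge R_i^*\le t<R_i\vee R_i^*\}.$$

For $t\le n/2$ we have $c_t\le t+\#\{i:R_i^*\le t\}$. Suppose that the last count is at least $y:=4t+\lceil\log^2n\rceil$. Then at most $t$ of the $y$ smallest values in the pooled sample $(X_i,X_i^*)_{i\le n}$ are unstarred. Given the unordered pairs $\{X_i,X_i^*\}$, the number of unstarred values among these $y$ is a constant plus a symmetric binomial variable, and it has mean $y/2$. By Hoeffding's inequality, the event has probability at most $e^{-y/8}$.

The case $t>n/2$ is symmetric. Hence $c_t\lesssim\bar t$ for all $t$ w.o.p., which proves (A.1).

*Step 2.* Let $U_l:=G(\varepsilon_l)$. Put $A:=\{l:U_l\notin[\eta,1-\eta]\}$ if the variable is weak, and $A:=\{1,\dots,n\}$ otherwise. Then $\mathrm P(l\in A)\le2\omega$. We claim that
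$$\max_{l\notin A}|\Delta_l|\lesssim\eta^2\ \ \text{w.o.p.},\qquad \mathrm E\sum_i\sum_{l\notin A}v_{il}(\Delta)^2\lesssim\omega. \tag{A.2}$$

Only the weak case needs proof. If $\|f_l\|\le\log n$, then $|G(X_l)-U_l|\le(1+\log n)Q\le\eta^3/4$ for large $n$. So two observations whose $U$-values differ by more than $\eta^3/2$ are ordered alike in the data and in the noise. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.o.p. the ranks of $X_l$ and $\varepsilon_l$ are within $n\eta^3$ of $nU_l$ for every $l$, even after one other observation is deleted. This gives the first bound in (A.2).

For $l\ne i$, let $t$ be the rank of $X_l$ after observation $i$ is deleted. Then
$$v_{il}(Z)=(a(t+1)-a(t))\,(1\{X_i<X_l\}-1\{X_i^*<X_l\}),$$
and the analogous formula holds for $N$. If $l\notin A$, the two score increments are $\lesssim1/(n\eta)$, and they differ by $\lesssim n\eta^3/(n\eta)^2=\eta/n$. The indicators agree unless $U_i$ or $U_i^*$ lies within $\eta^3$ of $U_l$. Each pair $(i,l)$ therefore contributes $\lesssim\eta^2/n^2+\eta^3/(n\eta)^2\lesssim\eta/n^2$, and (A.2) follows.

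Now let $\mathcal F_i$ be a $\sigma$-field independent of $\varepsilon_l$ for each $l\ne i$. The Cauchy–Schwarz inequality gives
$$\big(\mathrm E[v_{il}1\{l\in A\}\mid\mathcal F_i]\big)^2\le2\omega\,\mathrm E[v_{il}^2\mid\mathcal F_i].$$
Together with (A.1) and (A.2), this yields
$$\sum_{i\ne l}\mathrm E\big(\mathrm E[v_{il}(\Delta)\mid\mathcal F_i]\big)^2\lesssim\omega. \tag{A.3}$$

*Step 3: proof of (i).* We have $m=\mathrm E\Delta$, $|\Delta_l|\lesssim1$, and $\#A\le3n\omega$ w.o.p. So (A.2) gives the bounds on $\mathrm E\Delta_l^2$ and $\|\Delta\|^2$. Likewise, w.o.p., $|N_l-Y_l|\lesssim\eta^2$ when $U_l\in[\eta,1-\eta]$, and $\max_l|Y_l|\lesssim1$. This bounds $\|N-Y\|^2$.

For a unit vector $x$, the Efron–Stein inequality gives
$$\operatorname{Var}(x'\Delta)\lesssim\sum_ix_i^2\,\mathrm E\Delta_i^2+\mathrm E\sum_i\sum_{l\notin A}v_{il}(\Delta)^2+\mathrm E\Big[\sum_{l\in A}x_l^2\,\sum_i\|v_i(\Delta)\|^2\Big]\lesssim\omega .$$

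*Step 4: proof of (ii).* For $W=Z,N,\Delta$, write $W-\mathrm EW=\hat W+\check W$, where $\hat W_l:=\mathrm E[W_l\mid\varepsilon_l]-\mathrm EW_l$. Applying the Efron–Stein inequality to $W_l$ given $\varepsilon_l$, and using (A.1), we get $\mathrm E\|\check W\|^2\lesssim1$. For $i\ne l$ we also have $\mathrm E[\check W_l\mid\varepsilon_i]=\mathrm E[v_{il}(W)\mid\varepsilon_i]$, and
$$\operatorname{Cov}(\Delta_i,W_l)=\mathrm E\hat\Delta_i\check W_l+\mathrm E\check\Delta_i\hat W_l+\mathrm E\check\Delta_i\check W_l .$$

Square each of the three terms and sum over $i\neq l$. The first sum is $\lesssim\omega$ by (i) and (A.1). The second is $\lesssim\omega$ by (A.3). The third is at most $\|\operatorname{Cov}\check\Delta\|\,\mathrm E\|\check W\|^2$, and
$$\|\operatorname{Cov}\check\Delta\|\le2\|\operatorname{Cov}\Delta\|+2\max_l\mathrm E\Delta_l^2\lesssim\omega .$$

Off the diagonal, $\mathrm EH-mm'$ coincides with $\operatorname{Cov}Z-\operatorname{Cov}N=\operatorname{Cov}(\Delta,Z)+\operatorname{Cov}(N,\Delta)$. Its diagonal contributes $\sum_lm_l^4\lesssim\omega\|m\|^2$. This proves (ii).

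*Step 5: proof of (iii).* By (i), $\|\mathrm EZZ'\|\lesssim\nu$. We may take $B$ symmetric with zero diagonal, so that $\operatorname{tr}(BH)$ is $Z'BZ$ plus a constant. The pair $(Z,Z^{(i)})$ is exchangeable, so the Efron–Stein inequality and (A.1) give
$$\operatorname{Var}(Z'BZ)\le2\sum_i\mathrm E\big((Z-Z^{(i)})'BZ\big)^2\lesssim\mathrm E\|BZ\|^2+\|B\|_F^2\lesssim\nu\|B\|_F^2 .$$
The second bound follows from $\|H-ZZ'\|\lesssim1$ and $(ZZ')^2=nZZ'$.

*Step 6: proof of (iv).* Replacing $f_i$ by $f_i^*$ changes $m_l$, for $l\ne i$, by $\mathrm E[v_{il}(Z)\mid F,F^*]$. This equals $\mathrm E[v_{il}(\Delta)\mid F,F^*]$, because $v_{il}(N)$ is centered and independent of the factors. The Efron–Stein inequality given $f_l$, together with (A.3), proves the first bound.

Since $\|F\|^2\lesssim n$ w.o.p., it remains to consider $n^{-1}\sum_lf_lm^\circ(f_l)$. This is an i.i.d. average with mean $d$. Its mean squared error is $\lesssim\mathrm E\,m^\circ(f_1)^2/n\le\mathrm Em_1^2/n\lesssim\omega/n$. ∎

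### A.2. Proof of Proposition 3.1

(i) The statistic $n^pT_p^Y$ is a sum of products $\prod_aY_{i_aj_a}Y_{i_{a+1}j_a}$, with cyclic indices. Each product corresponds to a closed trail with $2p$ distinct edges in the bipartite graph of rows and columns.

Expand $\mathrm E\prod_hT^Y_{p_h}$. A nonzero term covers each of its edges at least twice, so its graph has at most $\sum_hp_h$ edges. Every component contains a cycle, so there are no more vertices than edges. As the entries of $Y$ have moments $\lesssim1$, graphs with fewer than $\sum_hp_h$ vertices contribute $o(1)$.

In the remaining graphs, every edge is covered exactly twice and every component has a unique cycle. Each trail must then be that cycle. The trails therefore form pairs of equal length on disjoint simple cycles. A cycle with $2p$ edges has $2p$ indexings, so a pair contributes $(1+o(1))\,2p\,(nk)^pn^{-2p}\to2pc^p$. These are the moments of the stated Gaussian law.

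(ii) We condition on $F$, which makes the columns independent. Let $A_1,\dots,A_p$ be independent symmetric random matrices, and suppose that $\mathrm E\operatorname{tr}(BA_1)^2\le v\|B\|_F^2$ for all $B$. For any $h\ne1$,
$$\mathrm E\operatorname{tr}(A_1\cdots A_p)^2\le v\,\mathrm E\|A_h\|_F^2\prod_{a\ne1,h}\|\mathrm EA_a^2\|. \tag{A.4}$$
To see this, integrate out $A_1$, and then remove the factors of $A_2\cdots A_p$ from both ends.

Let $\tau:=1+s$, so that $\sum_j\nu_j\lesssim n\tau$. Write $H_j=\bar H_j+\tilde H_j$ with $\bar H_j:=\mathrm EH_j$. By Lemma A.1(ii), $\|\bar H_j\|_F\lesssim\nu_j$. Expand $T_p=\sum_ET_{p,E}$, where $E\subset\{1,\dots,p\}$ is the set of positions occupied by a centered factor $\tilde H$. Two terms of $T_{p,E}$ with different sets $\{j_a:a\in E\}$ are uncorrelated, and each set has at most $p!$ orderings.

*The case $0<|E|<p$.* Apply (A.4) with a centered factor first and with $h\notin E$. Each trace has second moment
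$$\lesssim n^{|E|-1}\prod_{a\in E}\nu_{j_a}\prod_{a\notin E}\nu_{j_a}^2 .$$
Use Minkowski's inequality for the indices outside $E$ and orthogonality for those in $E$. This gives
$$\mathrm ET_{p,E}^2\lesssim n^{-2p}\,n^{|E|-1}(n\tau)^{|E|}(n\tau)^{2(p-|E|)}\le\tau^{2p-1}/n .$$

*The case $|E|=p$.* The matrices $H_j^Y$ are centered and satisfy the bounds of Lemma A.1(iii). By Lemma A.1(i), $\mathrm E\|\tilde H_j-H_j^Y\|_F^2\lesssim n^2\omega_j$. Replace $\tilde H$ by $H^Y$ one position at a time, and apply (A.4) with $h$ at the position of the difference. We obtain
$$\mathrm E(T_{p,E}-T_p^Y)^2\lesssim n^{-2p}\,(n^2k\bar\omega)\,n^{p-2}(n\tau)^{p-1}\lesssim\bar\omega\tau^{p-1}.$$

*The case $E=\emptyset$.* By Lemma A.1(ii) and the Cauchy–Schwarz inequality, $\sum_j\|\bar H_j-m_jm_j'\|_F\lesssim n\sqrt{\bar\omega\tau}$. The trace of a product of at least two matrices is bounded by the product of their Frobenius norms. Hence $|T_{p,\emptyset}-\mu_p|\lesssim\sqrt{\bar\omega\tau}\,\tau^{p-1}$.

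Since $\bar\omega\ge1/n$, the three bounds prove (ii).

(iii) The columns of $Z-\mathbf CY-M$ are $(\Delta_j-m_j)+\mathbf C(N_j-Y_j)$. Given $F$ in $\Omega_n$, they are independent and centered, with squared norms $\lesssim n\eta$ w.o.p.

Their covariance matrices have norm $\lesssim\eta$. For the first summand this is Lemma A.1(i). The second is exchangeable with coordinate sum zero, so its covariance is $\mathbf C\,\mathrm E\|\mathbf C(N_j-Y_j)\|^2/(n-1)$.

For independent $n\times n$ matrices $0\preceq A_j\preceq L\mathbf I_n$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that
$$\mathrm E\Big\|\sum_jA_j\Big\|\le(e-1)\Big\|\sum_j\mathrm EA_j\Big\|+L\log n .$$
Apply it to the outer products of the columns, each set to zero when its norm bound fails. The resulting bound is $\lesssim n\eta$, which is $o(n)$. ∎

We shall also use the following observation. For a set $\mathcal W$ of variables, let $\Gamma_{\mathcal W}$ and $\mu_{p,\mathcal W}$ be the restrictions of $\Gamma$ and $\mu_p$ to indices in $\mathcal W$. Bounding the terms with a repeated index by means of $\Gamma_{jl}^2\le\Gamma_{jj}\Gamma_{ll}$ gives
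$$|\mu_{p,\mathcal W}-\operatorname{tr}\Gamma_{\mathcal W}^p|\le p^2s^{p-1}\max_{j\in\mathcal W}\Gamma_{jj}. \tag{A.5}$$

### A.3. Proof of Proposition 3.2

Since $\sup g\le I(g)^{1/2}$, all variables are weak with $\gamma_0=\gamma/2$.

For a density $g$, the map $\chi\mapsto\chi(G)\sqrt g$ is an isometry from $L^2(0,1)$ into $L^2(\mathbb R)$. It sends $\psi_g$ to $-2(\sqrt g)'$. Approximating $\chi$ by Lipschitz functions shows that
$$\|\chi(G)\sqrt g-\chi(\tilde G)\sqrt{\tilde g}\|\to0\quad\text{as}\quad\|\sqrt g-\sqrt{\tilde g}\|\to0, \tag{A.6}$$
uniformly for $\chi$ in compact sets. It follows that $\sqrt g\mapsto\psi_g$ is continuous from $H^1$ to $L^2$. Thus $\{\psi_g:g\in\mathcal G\}$ is compact, and $I(g)$ is bounded away from $0$ and $\infty$ on $\mathcal G$.

Consider one variable, relocated and rescaled so that $g\in\mathcal G$. Let $t:=b'f$ and $\beta:=\|b\|=O(n^{-\gamma/2})$. Let $\bar G$ and $\bar g$ be the marginal distribution function and density of $X_1$. Define
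$$K_n(u):=\mathrm E\,a\big(1+\mathrm{Bin}(n-1,u)\big).$$
Then $m^\circ(f)=\mathrm EK_n(\bar G(t+\varepsilon))$. Since $K_n(U_1)=\mathrm E[N_1\mid U_1]$, we have $\|K_n\|\le1$, $\sup|K_n|\lesssim1$ and $\|K_n-K\|^2\lesssim\eta$.

Put $h:=\sqrt g$, $h_t:=h(\cdot-t)$ and $\bar h:=\sqrt{\bar g}$. Uniformly over $\mathcal G$, we have $\|h_t-h\|=O(|t|)$, and $\|h_t-h+th'\|=o(|t|)$ as $t\to0$. Convexity of the squared Hellinger distance gives $\|\bar h-h\|=O(\beta)$. Now
$$\int K_n(\bar G)(h_t^2-h^2)=2\int K_n(\bar G)\bar h\,(h_t-h)+\int K_n(\bar G)(h_t-h)(h_t+h-2\bar h).$$

The last integral is $\lesssim|t|(|t|+\beta)$. By (A.6), $-2h'=\psi_g(\bar G)\bar h+o(1)$ in $L^2$. The right-hand side is therefore $t\mathcal J(K,g)+o(\beta)$ in mean square with respect to $f$. The left-hand side is $m^\circ(f)$ minus a constant, and both $m^\circ(f)$ and $t$ are centered. Hence, uniformly in $j$,
$$\mathrm E\big(m_j^\circ(f)-\mathcal J(K_j,g_j)b_j'f\big)^2=o(I_j\|b_j\|^2).$$

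Summing over $j$ and using Lemma A.1(iv), we get $\|M-FB_K'\|_F=o_{\rm P}(\sqrt n)$. As $M=\mathbf CM$, the first assertion follows from Proposition 3.1(iii).

Furthermore, $s=O_{\rm P}(1)$, $\operatorname{tr}\Gamma^p=\operatorname{tr}[(B_K'B_K)^p]+o_{\rm P}(1)$, and $\max_j\Gamma_{jj}\lesssim\eta$ on $\Omega_n$. The second assertion follows from (A.5) and Proposition 3.1(ii). ∎

### A.4. Proof of Theorem 4.1

Rescale the variables so that $I_j=1$. The derivative bounds remain uniform. Let $\beta:=\sqrt{\theta/k}$ and $b_j=\beta\zeta_j$, with independent random signs $\zeta_j$, and let $\mathrm P_1$ be the resulting mixture.

The marginal density $\bar g_j$ of $X_{1j}$ does not depend on $\zeta_j$. Let $\mathrm P_0\in\mathcal H_0$ be the law with independent entries and these marginals. Choose $\epsilon>0$ with $(1+\epsilon)\theta^2<c$, and define
$$\mathcal E:=\Omega_n\cap\Big\{\|F\|^2\le(1+\epsilon)n,\ \sum_if_i^4\le4n\Big\},\qquad
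L_n:=\mathrm E_{\zeta,F}\Big[1_{\mathcal E}\prod_{i,j}\frac{g_j(X_{ij}-\beta\zeta_jf_i)}{\bar g_j(X_{ij})}\Big].$$
Then $\mathrm P_1-L_n\mathrm P_0$ is a positive measure of mass $o(1)$.

*Step 1: one entry.* Let $\ell:=\log g$. Integrating $g(x+t)\ge g(x)e^{t\ell'(x)-Ct^2}$ shows that $\ell'$ is uniformly sub-Gaussian under $g$. Put
$$u_t:=g(\cdot-t)/g,\qquad \pi_h:=(-1)^hg^{(h)}/(h!\,g).$$
Taylor's formula gives
$$|u_t-1-t\pi_1-t^2\pi_2-t^3\pi_3|\le Ct^4(1+|\ell'|+|t|)^4e^{|t\ell'|+Ct^2}.$$
For every finite $q$, the right-hand side has $L^q(g)$ norm at most $C_qt^4e^{C_qt^2}$. Hence $\bar u:=\bar g/g=1+\beta^2\pi_2+O(\beta^4)$ in $L^q(g)$. Jensen's inequality also gives $\bar u\ge e^{-C\beta^2}$.

Let $\langle\cdot\rangle$ denote expectation under $g$, so that $\langle\pi_1^2\rangle=1$. We have
$$\langle u_tu_{\tilde t}/\bar u\rangle=1+\langle(u_t-\bar u)(u_{\tilde t}-\bar u)/\bar u\rangle .$$
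For $|t|,|\tilde t|\le\beta\log n$, up to an error $\lesssim\beta^5$, it follows that
$$\begin{aligned}\log\langle u_tu_{\tilde t}/\bar u\rangle={}&t\tilde t-\tfrac12t^2\tilde t^2+\langle\pi_1\pi_2\rangle\{t(\tilde t^2-\beta^2)+\tilde t(t^2-\beta^2)\}\\&+\langle\pi_2^2\rangle(t^2-\beta^2)(\tilde t^2-\beta^2)+\langle\pi_1\pi_3\rangle(t\tilde t^3+t^3\tilde t)-\langle\pi_1^2\pi_2\rangle\beta^2t\tilde t .\end{aligned}$$
All coefficients are uniformly bounded.

*Step 2: the second moment.* Let $(\tilde\zeta,\tilde F)$ be an independent copy of $(\zeta,F)$. Sum the expansion over $i$ and $j$, with $t=\beta\zeta_jf_i$ and $\tilde t=\beta\tilde\zeta_j\tilde f_i$. We obtain
$$\mathrm E_0L_n^2=\mathrm E\Big[1_{\mathcal E}1_{\tilde{\mathcal E}}\exp\Big\{\beta^2(\zeta'\tilde\zeta)(F'\tilde F)-\tfrac12k\beta^4\sum_if_i^2\tilde f_i^2+\Xi+o(1)\Big\}\Big],$$
where $\Xi$ collects the terms with bracketed coefficients.

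Each term of $\Xi$ is a centered i.i.d. sum over $i$, multiplied by a factor that is $O_{\rm P}(1/n)$. Hence $\Xi\to0$ in probability. The exponent therefore converges in law to $\theta c^{-1/2}\xi\tilde\xi-\theta^2/(2c)$, with $\xi,\tilde\xi$ independent standard normal variables.

We next check uniform integrability. Let $w_j$ be the value of $\langle\pi_1\pi_2\rangle$ for variable $j$. On $\mathcal E\cap\tilde{\mathcal E}$,
$$|\Xi|\le C\big(1+k^{-1/2}|w'\zeta|+k^{-1/2}|w'\tilde\zeta|\big),$$
and this bound has bounded exponential moments of every order. For $q>1$ close to $1$, integrate first over $\tilde F$ and then use the sub-Gaussianity of $\zeta'\tilde\zeta$. This gives
$$\mathrm E\,1_{\mathcal E}e^{q\beta^2(\zeta'\tilde\zeta)(F'\tilde F)}\le\mathrm E\,e^{q^2\beta^4(1+\epsilon)n(\zeta'\tilde\zeta)^2/2}\le\big(1-q^2(1+\epsilon)\theta^2n/k\big)^{-1/2}=O(1).$$
Hölder's inequality now gives uniform integrability. With $\delta:=\delta_\infty(\theta)$, we conclude that
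$$\mathrm E_0L_n^2\to(1-\theta^2/c)^{-1/2}e^{-\theta^2/(2c)}=e^{\delta^2}.$$

*Step 3: the limit of $L_n$.* Let $K_j$ be the normalized projection of $\psi_{g_j}$ on the span of the $e_h$, $1\le h\le(\log n)^{1/3}$. By compactness, $\mathcal J(K_j,g_j)\to1$ uniformly. By Propositions 3.1 and 3.2, $(T_p)_{2\le p\le P}$ is asymptotically Gaussian under both $\mathrm P_0$ and $\mathrm P_1$. Its coordinates are independent with variances $2pc^p$, and their means are $0$ and $\theta^p$, respectively.

Let $(L,T)$ be a subsequential limit in law of $(L_n,(T_p)_{p\le P})$ under $\mathrm P_0$. Since $L_n$ is uniformly integrable, $\mathrm E[L\mid T]$ is the likelihood ratio of the two Gaussian limits. Its logarithm is therefore $\mathcal N(-\delta_P^2/2,\delta_P^2)$, with $\delta_P=\delta_P(\theta)$, and
$$\mathrm E\big(L-\mathrm E[L\mid T]\big)^2\le e^{\delta^2}-e^{\delta_P^2}.$$
Letting $P\to\infty$ shows that $\log L\sim\mathcal N(-\delta^2/2,\delta^2)$.

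A test of level $\alpha$ has power at most $x\alpha+\mathrm E_0(L_n-x)_++o(1)$ under $\mathrm P_1$, for any $x>0$. For $x=\exp(\delta z_\alpha-\delta^2/2)$, this bound tends to $\Phi(\delta-z_\alpha)$. ∎

### A.5. Proofs of Lemma 5.1 and Theorem 5.1

**Proof of Lemma 5.1.** If $b=0$, then $d=0$ and $Q=0$. Otherwise $\bar g$ is smooth, bounded and positive. With $K_n$ as in A.3, Gaussian integration by parts gives
$$d=\mathrm E[fK_n(\bar G(b'f+\varepsilon))]=Jb,\qquad J:=\int K_n'(\bar G)\,\bar g^2 .$$

Here $K_n'(u)=(n-1)\mathrm E[a(V+2)-a(V+1)]$ with $V\sim\mathrm{Bin}(n-2,u)$. Let $w:=\phi\circ\Phi^{-1}$, so that $(\Phi^{-1})'=1/w\ge\sqrt{2\pi}$. Then $K_n'\ge0$, $K_n'\ge1$ for large $n$, and $\liminf K_n'\ge1/w$ pointwise. By Fatou's lemma,
$$\kappa_n:=\Big(\int_0^1\sqrt{K_n'w}\Big)^2$$
satisfies $\liminf\kappa_n\ge1$.

If $X_1$ has finite variance, the Cauchy–Schwarz inequality and an integration by parts give
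$$\kappa_n\le J\int w(\bar G(x))\,dx=J\,\mathrm E[X_1\Phi^{-1}(\bar G(X_1))]\le J\operatorname{sd}(X_1).$$
If the variance is infinite, the claim is only $J\ge0$.

Finally, let $\beta:=\|b\|$. The integral $\int\bar g^2$ is the density of $X_1-X_2$ at zero. So, for large $n$,
$$\|d\|\ge\beta\int\bar g^2\ge\frac{e^{-1/4}}{2\sqrt\pi}\,\mathrm P(|\varepsilon_1-\varepsilon_2|\le\beta)\ge Q^2/5 .\qquad∎$$

The next lemma is the dichotomy announced in Section 1.2. We write $\sigma_l(\cdot)$ for the $l$th largest singular value.

**Lemma A.2.** *Let Assumption (A) hold, use van der Waerden scores, and take $\gamma_0=\gamma/9$. Every subsequence has a further subsequence along which one of the following holds.*

*(a) With probability tending to one, both $s$ and $\|Z\|^2/n$ exceed $n^{\gamma/5}$.*

*(b) There is a nonrandom set $\mathcal W$ of weak variables, omitting at most $n^{3\gamma/4}$ variables, such that for $l\le r$*
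$$\sigma_l(\Gamma_{\mathcal W})^{1/2}\ge(1-o_{\rm P}(1))\,\sigma_l(\Theta_n)^{1/2}-o_{\rm P}(1).$$

**Proof.** Let $D$ have rows $d_j'$. Suppose first that $\|D\|_F^2\ge n^{\gamma/4}$. By Lemma A.1, $\mathrm E\|M'F/n-D\|_F^2\lesssim1$ and $\mathrm E\|(Z-M)'F/n\|_F^2\lesssim1$. Hence both $\|M'F\|_F/n$ and $\|Z'F\|_F/n$ exceed $n^{\gamma/8}/2$ with probability tending to one. Since $\|F\|_F^2/n\to r$, (a) follows.

Otherwise, let $\mathcal W:=\{j:\|d_j\|^2\le n^{-\gamma/2}\}$. It omits at most $n^{3\gamma/4}$ variables. By Lemma 5.1, its members are weak for large $n$. By the same lemma and Assumption (A),
$$D_{\mathcal W}'D_{\mathcal W}\succeq\kappa_n^2\big(\Theta_n-n^{-\gamma/4}\mathbf I_r\big).$$
Lemma A.1(iv) gives $M_{\mathcal W}'F/n=D_{\mathcal W}+o_{\rm P}(1)$ in Frobenius norm. Since $\sigma_l(M_{\mathcal W})\ge\sigma_l(M_{\mathcal W}'F)/\|F\|$ and $\|F\|^2/n\to1$, (b) follows. ∎

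**Proof of Theorem 5.1.** (i) It suffices to show that, along any sequence of models in $\mathcal A_n(\theta)$,
$$T_p\ge T_p^Y+\theta^p-o_{\rm P}(1),\qquad 2\le p\le P. \tag{A.7}$$
The power bound then follows from Proposition 3.1(i), because the weights in $S$ are positive. Equality under Gaussian noise follows from Proposition 3.2.

We first record two consequences of monotonicity. Suppose $b_jf_i\ge b_jf_l$. The rank of observation $i$ is then at least the rank that observation $l$ would have if $\varepsilon_{ij}$ and $\varepsilon_{lj}$ were exchanged. Thus $M_{ij}\ge M_{lj}$.

Order the rows by $f_i$, and change the sign of the columns of $M$ for which $b_j<0$. This leaves every term of $\mu_p$ unchanged, and makes each $m_j$ centered and nondecreasing. By Chebyshev's sum inequality, all $\Gamma_{jl}$ are then nonnegative. Hence
$$\mu_p\ge\mu_{p,\mathcal W}\quad\text{for every }\mathcal W. \tag{A.8}$$

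Next, each $m_j$ is a nonnegative combination of the vectors $\mathbf C1_{\{i>t\}}$, whose norms are $h_t:=\sqrt{t(n-t)/n}$. The vector $x$ with $x_i:=h_{i-1}-h_i$ satisfies $x'\mathbf C1_{\{i>t\}}=h_t$ and $\|x\|^2=O(\log n)$. By the triangle inequality, $x'm_j\ge\|m_j\|$. Therefore
$$\|\Gamma\|\ge s/(C\log n). \tag{A.9}$$

Now pass to a subsequence as in Lemma A.2. In case (b), $\bar\omega\lesssim\eta+n^{3\gamma/4-1}$. Choose $0<\epsilon<\gamma/5$ so small that $n^{2P\epsilon}(\eta+n^{3\gamma/4-1})$ tends to zero polynomially fast.

On the event $s\ge n^\epsilon$, use (A.5), (A.9) and $\Gamma_{jj}\le1$. They give $\mu_p\ge\frac12(s/(C\log n))^p$ for large $n$. The remainder in Proposition 3.1(ii) has conditional $L^2$ norm $\lesssim s^{p-1/2}$, which is negligible relative to $\mu_p$. So (A.7) holds on this event.

The event $s<n^\epsilon$ matters only in case (b). There the remainder is $o_{\rm P}(1)$ by the choice of $\epsilon$. Also $\max_{j\in\mathcal W}\Gamma_{jj}\lesssim\eta$ on $\Omega_n$. By (A.8), (A.5) and Lemma A.2,
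$$\mu_p\ge\|\Gamma_{\mathcal W}\|^p-o(1)\ge\theta^p-o_{\rm P}(1).$$
This proves (A.7).

(ii) Take $\theta_0=\theta$ in (i) and let $P$ increase slowly with $n$. This gives the lower bound, since $\delta_P(\theta)\uparrow\delta_\infty(\theta)$, which is infinite for $\theta\ge\sqrt c$.

For $\theta<\sqrt c$, take $\theta'\in(\theta,\sqrt c)$. The models with standard Gaussian noise and $b_j=\pm\sqrt{\theta'/k}$ belong to $\mathcal A_n(\theta)$ for large $n$. Apply Theorem 4.1 and let $\theta'\downarrow\theta$. ∎

### A.6. Proof of Theorem 5.2

The pilot sample is independent of the other observations. Conditionally on it, the scores are fixed and, for large $n$, satisfy Assumption (S). The size is therefore exactly $\alpha$.

For one variable, let $q(u):=-\int_0^u\psi_g$. Then $g=q\circ G$, $q(0)=q(1)=0$, and $|q(u)-q(v)|\le\sqrt{I|u-v|}$. Since $\bar g(x)=\mathrm E\,q(G(x-bf))$ and $\sup g\le\sqrt I$,
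$$\sup_x|\bar g(x)-q(\bar G(x))|\le\sqrt I\,\big(2|b|\sqrt I\big)^{1/2}\le\sqrt{2I}\,n^{-\gamma/4}.$$

The $\bar G(x_l)$ are uniform order statistics, so $\max_l|\bar G(x_l)-l/n_1|=O_{\rm P}(n_0^{-1/2})$, uniformly in the model. Apply the mean value theorem to $\bar G$ on each $[x_l,x_{l+1}]$, and use $q(0)=q(1)=0$ on the two extreme bins. This gives, uniformly,
$$\sup_u|\hat q(u)-q(u)|/\sqrt I=O_{\rm P}\big(n_1^{-1/2}+n^{-\gamma/4}\big).$$

We have $\int e_h'q=\int e_h\psi_g$, and only $(\log n)^{1/3}$ coefficients are estimated. The cosine expansions converge uniformly on the compact set $\{\psi_g:g\in\mathcal G\}$. Hence the estimated scores $\hat K_j$ satisfy
$$\max_j\mathrm E\big[1-\mathcal J(\hat K_j,g_j)^2/I_j\big]\to0,$$
where the quantity in brackets lies in $[0,1]$. Thus $\sum_j\mathcal J(\hat K_j,g_j)^2b_j^2\to\theta$ in probability. Propositions 3.1(i) and 3.2, applied conditionally on the pilot sample, give the limiting power. ∎

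### A.7. Proof of Theorem 6.1

We use the following Gaussian result. It follows from Benaych-Georges and Nadakuditi (2012, Section 3.1) and orthogonal invariance.

Let $Y$ be an $n\times k$ standard Gaussian matrix. Let $B$ be nonrandom of rank at most $r$, with $\sigma_l(B)^2/n\to\theta_l$. Then $\sigma_l(Y+B)^2/n\to\lambda(\theta_l)$ in probability for every fixed $l$, with $\theta_l:=0$ for $l>r$. If $r=1$ and $\theta_1=\vartheta>\sqrt c$, the squared cosines between the leading singular vectors of $Y+B$ and those of $B$ have the limits displayed in Theorem 6.1(ii).

This applies equally to $\mathbf CY$, which is a standard Gaussian matrix on the range of $\mathbf C$. Part (ii) follows by conditioning on $F$ in Proposition 3.2, since $F'\mathbf CF/n\to\mathbf I_r$. For the singular vectors, the gap below the leading singular value has order $\sqrt n$, so a perturbation of norm $o_{\rm P}(\sqrt n)$ has no effect in the limit.

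For part (i), let $\|B\|_{(q)}:=(\sum_{l\le q}\sigma_l(B)^2)^{1/2}$. This is an orthogonally invariant norm. In case (a) of Lemma A.2, $\hat\lambda_1\to\infty$ and the claim is immediate. In case (b), deleting columns and applying Proposition 3.1(iii) gives
$$\|Z\|_{(q)}\ge\|\mathbf CY_{\mathcal W}+M_{\mathcal W}\|_{(q)}-o_{\rm P}(\sqrt n).$$

On matrices with $B=\mathbf CB$, the function $B\mapsto\mathrm E\|\mathbf CY_{\mathcal W}+B\|_{(q)}$ is convex and orthogonally invariant. As a function of the singular values of $B$, it is thus even and convex in each of them, and hence nondecreasing in each. By the Gaussian Poincaré inequality, the norm inside the expectation has variance at most one.

The matrix $Y$ is independent of $M$. By Lemma A.2, for any $\epsilon>0$ and with probability tending to one, we can therefore bound the norm from below by replacing $M_{\mathcal W}$ with a matrix of rank at most $r$ and singular values $\sqrt{n(\theta_l-\epsilon)_+}$, at a cost of $O_{\rm P}(1)$. Since $\#\mathcal W/n\to c$, the Gaussian result gives
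$$\sum_{l\le q}\hat\lambda_l\ge\sum_{l\le q}\lambda\big((\theta_l-\epsilon)_+\big)-o_{\rm P}(1).$$
Let $\epsilon\downarrow0$.

Finally, under $\mathcal H_0$, Proposition 3.1(iii) gives $\hat\lambda_1\to(1+\sqrt c)^2$ in probability. This is smaller than $\lambda(\theta_1)$ when $\theta_1>\sqrt c$, which proves consistency. ∎

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.

Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

Bao, Z., Lin, L.-C., Pan, G. and Zhou, W. (2015). Spectral statistics of large dimensional Spearman's rank correlation matrix and its application. *Ann. Statist.* **43**.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **111**.

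Cape, J., Yu, X. and Liao, J. Z. (2024). Robust spectral clustering with rank statistics. *J. Mach. Learn. Res.* **25**.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**.

Feldman, M. J. (2023). Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* **39**.

Hájek, J. (1962). Asymptotically most powerful rank-order tests. *Ann. Math. Statist.* **33**.

Hallin, M., Paindaveine, D. and Verdebout, T. (2010). Optimal rank-based testing for principal components. *Ann. Statist.* **38** 3245–3299.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* **9**.

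Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* **4**.

Jung, J. H., Chung, H. W. and Lee, J. O. (2021). Detection of signal in the spiked rectangular models. arXiv:2104.13517.

Jung, J. H., Chung, H. W. and Lee, J. O. (2023). Detection problems in the spiked matrix models. arXiv:2301.05331.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Proc. 53rd Allerton Conference*.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Ann. Statist.* **46**.

Montanari, A., Ruan, F. and Yan, J. (2018). Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**.

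*Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics* (2026). arXiv:2612.27413.

Paindaveine, D. (2006). A Chernoff–Savage result for shape: on the non-admissibility of pseudo-Gaussian methods. *J. Multivariate Anal.* **97**.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14**.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**.
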